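\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sv}{\operatorname{sv}}

\begin{document}
\title{Optimal Rates for Bayesian Cram\'er-Rao Bound Estimation with Score Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a prior is known only through $N$ samples, the Bayesian Cram\'er-Rao bound (CRB) can be estimated from a neural network trained by score matching. For norm-constrained networks with smooth activations, Scope Crafts, Zhang, and Zhao proved an error bound of order $\epsilon^{-1}N^{-1/4}$, up to logarithms, at confidence $1-\epsilon$. We show that a bias-corrected estimator built from the same trained network has error of order $\sqrt{\log(1/\epsilon)/N}$. Model mismatch enters through the Fisher divergence instead of its square root, and for coordinatewise activations the bound does not depend on the width. The dependence on sample size, confidence, and mismatch is minimax optimal. For ReLU networks, which the earlier theory excludes, we prove the width-independent rate $N^{-2/5}\log^{4/5}N$. We also prove that $2/5$ is the largest exponent valid in all dimensions, and that no estimator attains the parametric rate over norm-constrained ReLU scores in dimension ten or more. The upper bounds allow unbounded priors and unknown likelihoods.
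\end{abstract}

\section{Introduction}

The Bayesian Cram\'er-Rao bound (CRB) \cite{vantrees} limits the mean square error achievable in a Bayesian inverse problem. Because it does not refer to any reconstruction method, it serves both as a benchmark for algorithms and as a criterion for choosing measurements.

Evaluating the bound requires the Fisher information of the prior, and in applications the prior is often available only through examples. Scope Crafts, Zhang, and Zhao \cite{source} proposed to learn its score with a neural network. They proved a finite-sample guarantee and asked for lower bounds that would show whether it is optimal. This paper improves the guarantee and supplies such lower bounds.

\subsection{Estimation of the Bayesian CRB and Related Functionals}

Earlier work falls into two groups: score-based plug-in methods, and estimators of integral functionals over smoothness classes.

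The method of \cite{source} averages outer products of the learned score. Let $\cL^*$ be the smallest Fisher divergence between the model and the true score. For bounded priors and smooth networks, Theorems 8 and 9 of \cite{source} bound the error in the Bayesian information, and in the CRB when $\cL^*=0$, by a quantity of order
\begin{equation}\label{eq:old}
\epsilon^{-1}\big(\cL^*+\sqrt{\cL^*}+N^{-1/4}\big)
\end{equation}
with probability $1-\epsilon$, up to logarithms in $N$, $1/\epsilon$, and the width. Habi, Messer, and Bresler \cite{habi} extended the method and its analysis to unknown likelihoods, and \cite{latent} scaled it to imaging problems. Both retain the outer-product estimator. We know of no rate better than \eqref{eq:old} for these network classes.

In the second group, Bickel and Ritov \cite{bickel}, Birg\'e and Massart \cite{birge}, and Laurent \cite{laurent} remove the plug-in bias by a Taylor expansion. This gives the rate $N^{-1/2}$ under a smoothness requirement that grows with the dimension. Recent rates for score matching itself \cite{shen,yakovlev,bonis} also rest on high-order smoothness or low-dimensional structure. Here the only structural assumption is a bound on the weights, and the scores need not have more than two bounded derivatives, or one in the ReLU case.

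\subsection{Our Contributions}

For fixed dimension, depth, and weight bounds, we prove the following.
\begin{enumerate}
\item For smooth activations, \eqref{eq:old} improves to $\cL^*+\sqrt{\log(1/\epsilon)/N}$, with an additional term $\sqrt{\log(\text{width})/N}$ only if the activations are not coordinatewise (Theorem \ref{thm:smooth}). This order is minimax optimal (Theorem \ref{thm:lowsmooth}). We also obtain a central limit theorem (Theorem \ref{thm:clt}).
\item For ReLU networks of any width, the rate $N^{-2/5}\log^{4/5}N$ is attainable (Theorem \ref{thm:relu}).
\item For ReLU networks in dimension $D$, no estimator has an exponent above $\frac25+\frac{32}{25D+95}$ (Theorem \ref{thm:lowrelu}). The activation function therefore changes the statistical difficulty of the problem.
\end{enumerate}

The bias correction is a classical idea. It is the matrix form of the variational description of Fisher information \cite{huber}, and the first-order correction of the functional estimation literature. Our contribution is its analysis over network classes, together with the lower bounds. For ReLU networks, the upper bound comes from an interpolation inequality that controls a discontinuous Jacobian by function values. The lower bound uses the fact that a ReLU layer can multiply two rapidly oscillating functions at a cost equal to the sum of their costs.

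\subsection{Organization}

Section \ref{sec:back} fixes notation, and Section \ref{sec:est} defines the estimator. Sections \ref{sec:smooth} and \ref{sec:relu} treat smooth and ReLU networks. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:conc} lists what remains open. Longer proofs are in the appendices.

\section{Background and Preliminaries}\label{sec:back}

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_\sigma$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms, and $\dagger$ for the pseudoinverse. For i.i.d.\ data $z_1,\dots,z_N\in\R^n$, let $P_Nf=N^{-1}\sum_if(z_i)$ and $Pf=\E f(z)$. Put $\bar z=(z,1)$ and $w(z)=\|\bar z\|\ge1$.

The constants $c,C$ are universal unless stated otherwise. The constant $K$ depends only on the parameters $L,b,\rho,\tau,T$ introduced below, and never on dimensions or widths. All three may change from line to line. Estimators are assumed measurable.

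\subsection{The Bayesian CRB}

For a parameter $x\in\R^D$ and a measurement $y$, the Bayesian information and the Bayesian CRB are
\[
J_B=\E\big[\nabla_x\log p(x,y)\,\nabla_x\log p(x,y)^\top\big]=J_P+J_D,\qquad V_B=J_B^{-1}.
\]
Here $J_P$ is the second moment matrix of the prior score, and $J_D=\E J_F(x)$ is the mean Fisher information of the likelihood.

We treat two settings together. If the likelihood is known, the data are copies of $z=x$. If it is unknown, they are copies of $z=(x,y)$. Define
\[
s^*(z)=\nabla_x\log p(z),\qquad J=P[s^*s^{*\top}],
\]
so that $J=J_P$ in the first setting and $J=J_B$ in the second. Derivatives of functions of $z$ are always taken in $x$.

\begin{assumption}[Regularity and Tails]\label{as:reg}
The function $x\mapsto p(z)$ lies in $W^{1,1}(\R^D)$, for almost every $y$ when $z=(x,y)$. Moreover $P\|s^*\|^2<\infty$ and $P\exp(w^2/T^2)\le2$.
\end{assumption}

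In particular $Pw^2\le T^2$. If $f$ is Lipschitz, then $fp\in W^{1,1}(\R^D)$ for almost every $y$, and hence
\begin{equation}\label{eq:stein}
P[\partial_uf]=-P[f\langle u,s^*\rangle],\qquad u\in\R^D.
\end{equation}
Taking $f=\langle u,x\rangle$ and applying Cauchy--Schwarz gives $J\succeq T^{-2}I$, so $V_B$ exists.

\subsection{Score Matching}

For a Lipschitz map $s:\R^n\to\R^D$, define
\[
\cL(s)=\tfrac12P\|s-s^*\|^2,\qquad \ell_s=\tr\nabla s+\tfrac12\|s\|^2 .
\]
By \eqref{eq:stein}, $\cL(s)=P\ell_s+\frac12\tr J$. Score matching \cite{hyvarinen} minimizes $P_N\ell_s$.

Our model $\cS$ is any nonempty set of depth-$L$ networks
\[
s=h_L,\qquad h_l=\sigma_l(W_lh_{l-1}),\qquad h_0=\bar z,
\]
with fixed activations $\sigma_l$. Throughout, $\sigma_l(0)=0$, each $\sigma_l$ is $\rho$-Lipschitz, and $\|W_l\|_F\le b$. Thus every $s\in\cS$ is $K$-Lipschitz and satisfies $\|s\|\le Kw$. The model mismatch is $\cL^*=\inf_{s\in\cS}\cL(s)$.

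\section{Proposed Estimator}\label{sec:est}

We train a network $\hat s$ over a deterministic search set $\cS'\subseteq\cS$. For smooth activations, $\cS'=\cS$.

\begin{assumption}[Optimization]\label{as:opt}
The network $\hat s\in\cS'$ satisfies $P_N\ell_{\hat s}\le P_N\ell_{s_0}+1/N$ for some $s_0\in\cS'$ with $\cL(s_0)\le\inf_{\cS'}\cL+1/N$.
\end{assumption}

Every $1/N$-approximate empirical minimizer qualifies. Using the same data, we set
\[
M_s=-\nabla s-(\nabla s)^\top-ss^\top,\qquad \hat J=P_NM_{\hat s}.
\]
If the likelihood is unknown, let $\hat J_B=\hat J$. If it is known, let $\hat J_B=\hat J+\hat J_D$, where $\hat J_D=N^{-1}\sum_i\hat J_F(x_i)$ as in \cite{source}. The matrix $\hat J_F(x_i)$ is either $J_F(x_i)$ or an average of outer products of likelihood scores over a fixed number of draws from $p(y|x_i)$. In both settings, $\hat V_B=\hat J_B^\dagger$.

\begin{assumption}[Likelihood Scores]\label{as:lik}
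If the likelihood is known, then $\E\exp(\langle u,\nabla_x\log p(y|x)\rangle^2/C_D^2)\le2$ for all unit vectors $u$. Otherwise nothing is assumed, and we put $C_D=0$.
\end{assumption}

The next lemma shows that the bias of $\hat J$ is quadratic in the score error.

\begin{lemma}\label{lem:bias}
Under Assumption \ref{as:reg}, every Lipschitz $s$ satisfies $PM_s=J-P[(s-s^*)(s-s^*)^\top]$. In particular $\|PM_s-J\|_\sigma\le2\cL(s)$.
\end{lemma}
\begin{proof}
By \eqref{eq:stein}, $PM_s=P[ss^{*\top}+s^*s^\top-ss^\top]$, which is the identity. The norm of a positive semidefinite matrix is at most its trace.
\end{proof}

\begin{example}[The correction is needed]
Let $p=\mathcal N(0,1/(1+r))$ with $r>0$, and let $\cS=\{x\mapsto-\lambda x:|\lambda|\le1\}$. Then $J=1+r$, $2\cL^*=r^2/(1+r)$, and the fitted $\lambda$ tends to $1$. The outer-product estimator tends to $1/(1+r)$, so its limiting error exceeds $r\ge\sqrt{2\cL^*}$. The limiting error of $\hat J$ is $2\cL^*$.
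\end{example}

Both of our upper bounds are obtained by controlling
\[
Z=\sup_{s\in\cS'}\|(P_N-P)M_s\|_\sigma .
\]
From now on $\epsilon\in(0,1)$ and $t=\log(4/\epsilon)$.

\begin{lemma}\label{lem:reduce}
Let Assumptions \ref{as:reg}--\ref{as:lik} hold, let $N\ge D+t$, and let
\[
\cE\ge2\inf_{\cS'}\cL+3D\,\E Z+KD\sqrt{t/N}+CC_D^2\sqrt{(D+t)/N}.
\]
With probability at least $1-\epsilon$,
\begin{equation}\label{eq:concl1}
2\cL(\hat s)\le\cE,\qquad \|\hat J_B-J_B\|_\sigma\le\cE .
\end{equation}
On the same event, if $\cE\le1/(2\|V_B\|_\sigma)$, then
\begin{equation}\label{eq:concl2}
\|\hat V_B-V_B\|_\sigma\le2\|V_B\|_\sigma^2\,\cE .
\end{equation}
\end{lemma}
\begin{proof}
Since $\tr M_s=-2\ell_s$, Assumption \ref{as:opt} gives
\begin{equation}\label{eq:basic}
2\cL(\hat s)\le2\inf_{\cS'}\cL+4/N+(P_N-P)\tr(M_{\hat s}-M_{s_0}).
\end{equation}
The last term is at most $2DZ$. By Lemma \ref{lem:bias}, $\|\hat J-J\|_\sigma\le Z+2\cL(\hat s)$.

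Next, $\|M_s\|_\sigma\le Kw^2$. The $i$th Doob martingale difference of $NZ$ is therefore bounded in absolute value by $K(w(z_i)^2+T^2)$, and so it is conditionally sub-exponential with norm at most $K$. Bernstein's inequality for martingales gives $Z\le\E Z+K\sqrt{t/N}$ with probability at least $1-\epsilon/2$.

If the likelihood is known, Jensen's inequality gives $\E\exp(u^\top\hat J_F(x_i)u/C_D^2)\le2$ for unit $u$. Bernstein's inequality and a union bound over a $1/4$-net of the sphere, of size at most $9^D$, give $\|\hat J_D-J_D\|_\sigma\le CC_D^2\sqrt{(D+t)/N}$ with probability at least $1-\epsilon/2$. This proves \eqref{eq:concl1}.

Finally, if $\cE\le1/(2\|V_B\|_\sigma)$, then $\hat J_B\succeq J_B/2$. The identity $\hat V_B-V_B=\hat V_B(J_B-\hat J_B)V_B$ gives \eqref{eq:concl2}.
\end{proof}

\section{Convergence with Smooth Network Models}\label{sec:smooth}

In this section $\cS'=\cS$, and the activations are smooth in one of two senses.

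\begin{assumption}[Smooth Activations]\label{as:smooth}
One of the following holds.
\begin{enumerate}
\item[(a)] Each $\sigma_l$ applies one scalar function with $\tau$-Lipschitz derivative to every coordinate. The widths are unrestricted. We put $\Gamma=0$.
\item[(b)] Each $\sigma_l:\R^{d_l}\to\R^{d_l}$ has a Jacobian that is $\tau$-Lipschitz in spectral norm, $d_l\le d_{\max}$, and the Euclidean norms of the rows of $W_l$ sum to at most $b$. We put $\Gamma=\log d_{\max}$.
\end{enumerate}
\end{assumption}

Case (b) contains the networks of \cite{source}, with the $(2,1)$-norm oriented as in the covering theorem of \cite{bartlett} that is used there. For coordinatewise activations, case (a) needs only the weaker Frobenius bound.

\subsection{Uniform Convergence Rate}

Let $\cF_l$ be the class of functions $\langle v,h_l\rangle$ with $\|v\|\le1$, where the weights range over everything the norm constraints allow. Let $\dot\cF_l=\{\partial_uf:f\in\cF_l,\ \|u\|\le1\}$. These classes are symmetric and contain zero, and their envelopes are at most $Kw$ and $K$ respectively. Since $u^\top M_su=-2\partial_uf-f^2$ for $f=\langle u,s\rangle$,
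\begin{equation}\label{eq:split}
Z\le2\sup_{\dot f\in\dot\cF_L}|(P_N-P)\dot f|+\sup_{f\in\cF_L}|(P_N-P)f^2| .
\end{equation}

For a coordinatewise activation $\sigma=\sigma_l$, put $\sigma^{[a]}(r)=\sigma(ar)/a$, as in Nakhleh and Nowak \cite{nakhleh}. Let $a_j\in(0,b]$ be the norms of the nonzero rows of $W_l$. Then each $f\in\cF_l$ has the form
\begin{equation}\label{eq:hull}
f=\sum_jv_ja_j\,\sigma^{[a_j]}(f_j),\qquad f_j\in\cF_{l-1},\qquad \sum_j|v_j|a_j\le b .
\end{equation}

\begin{lemma}\label{lem:smooth}
Under Assumptions \ref{as:reg} and \ref{as:smooth}, $\E Z\le K\sqrt{(1+\Gamma)/N}$.
\end{lemma}
\begin{proof}[Proof Sketch]
We remove one layer at a time, as in \cite{neyshabur}, and track the Gaussian complexities of $\cF_l$ and $\dot\cF_l$ together. The full proof is in Appendix \ref{app:smooth}.
\end{proof}

\subsection{Bayesian CRB Bounds}

Our first main result replaces Theorems 8 and 9 of \cite{source}.

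\begin{theorem}\label{thm:smooth}
Let Assumptions \ref{as:reg}--\ref{as:smooth} hold, let $N\ge D+t$, and put
\[
\cE=2\cL^*+KD\sqrt{\frac{\Gamma+t}{N}}+CC_D^2\sqrt{\frac{D+t}{N}} .
\]
With probability at least $1-\epsilon$, we have $2\cL(\hat s)\le\cE$ and $\|\hat J_B-J_B\|_\sigma\le\cE$. If $\cE\le1/(2\|V_B\|_\sigma)$, then on the same event
\[
\|\hat V_B-V_B\|_\sigma\le2\|V_B\|_\sigma^2\,\cE .
\]
\end{theorem}
\begin{proof}
Insert Lemma \ref{lem:smooth} into Lemma \ref{lem:reduce}, and use $t\ge1$.
\end{proof}

\begin{remark}
Apart from the existence of $V_B$, this proof uses the $W^{1,1}$ condition only through \eqref{eq:stein} for components of networks in $\cS$. That is the integration by parts provided by the boundary conditions in \cite{source}, so the theorem also holds in that setting.

The extension to unbounded priors matters for well-specified models. If $p\in W^{1,1}(\R^D)$ has a Lipschitz score, then along almost every coordinate line it solves a linear differential equation, and so it vanishes everywhere or nowhere on that line. Such a prior cannot have bounded support.
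\end{remark}

In the well-specified case, learning the score has no first-order cost.

\begin{theorem}\label{thm:clt}
Fix $p$ and $\cS$ with $\cL^*=0$, and let Assumptions \ref{as:reg}, \ref{as:opt}, and \ref{as:smooth}(a) hold. Then $s^*$ has a Lipschitz $C^1$ version, and as $N\to\infty$,
\[
\cL(\hat s)=o_P(N^{-1/2}),\qquad \hat J=P_NM_{s^*}+o_P(N^{-1/2}).
\]
Hence $\sqrt N(\hat J-J)$ converges in law to a centered Gaussian matrix with the covariance of $M_{s^*}(z)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:smooth}.
\end{proof}

\section{Convergence with ReLU Network Models}\label{sec:relu}

The Jacobian of a ReLU network is discontinuous in the weights, so the preceding argument does not apply. Section \ref{sec:lower} shows that its conclusion also fails.

\begin{assumption}[ReLU Activations]\label{as:relu}
Each $\sigma_l$ is either the coordinatewise map $r\mapsto r_+$ or the identity. The widths are unrestricted.
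\end{assumption}

We use the classical device of minimizing over a net. Let $\|f\|_w=\sup_z|f(z)|/w(z)$, and give $\cS$ the metric $\max_i\|s_i-\tilde s_i\|_w$. A set is $\gamma$-separated if its distinct elements are more than $\gamma$ apart. Put
\[
A=Dn^2\log^2N,\qquad \delta=(A/N)^{1/5},
\]
and let $\cS'$ be a maximal $\delta$-separated subset of $\cS$. This set does not depend on $p$.

\subsection{Uniform Convergence Rate}

The first lemma bounds the size of $\cS'$. Related entropy bounds appear in \cite{nakhleh}.

\begin{lemma}\label{lem:entropy}
Under Assumptions \ref{as:reg} and \ref{as:relu}, $\E\sup_{f\in\cF_L}|(P_N-P)f^2|\le K/\sqrt N$. For $0<\gamma\le1$, every $\gamma$-separated subset of $\cS$ has log-cardinality at most $KDn^2\gamma^{-2}\log^2(2/\gamma)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:relu}.
\end{proof}

The second lemma shows that nearby networks have nearby Jacobians. Interpolation inequalities were applied to score matching in \cite{yakovlev,bonis}, for models with higher Sobolev derivatives. We use instead that the slopes of a ReLU network have bounded variation along lines. That fact is known \cite{savare,nakhleh}, and we include its short proof.

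\begin{lemma}\label{lem:interp}
Under Assumptions \ref{as:reg} and \ref{as:relu}, every difference $f$ of two elements of $\cF_L$ satisfies
\[
P(\partial_jf)^2\le K\big(1+\sqrt{J_{jj}}\big)\|f\|_w,\qquad j=1,\dots,D.
\]
\end{lemma}
\begin{proof}
Let $g$ be a continuous piecewise linear function on $\R$ with finitely many pieces. List its slopes from left to right, add a zero at each end, and let $\sv(g)$ be the total variation of this list. Then $\sv$ is a seminorm and $|g'|\le\sv(g)/2$.

We claim that $\sv(g_+)\le\sv(g)$. Add breakpoints at the ends of the components of $\{g<0\}$. On a bounded component the slopes begin negative and end positive, so a zero can be inserted among them without changing the variation. Up to repeated zeros, the list for $g_+$ is a sublist of the result. This proves the claim. By \eqref{eq:hull} and induction, every element of $\cF_l$ has $\sv\le2b^l$ on each line parallel to the $x_j$ axis. Hence $\sv(f)\le4b^L$ on these lines.

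Let $q$ be the restriction of $p$ to such a line. For almost every line, $q$ is absolutely continuous and $Q=\int(q+w|q'|)$ and $\int wq$ are finite. Since $|w'|\le1$, the function $wq$ vanishes at infinity and is bounded by $Q/2$. Let $[f'](r)$ denote the jump of $f'$ at a breakpoint $r$. Integration by parts gives
\[
\int(f')^2q=-\sum_r[f'](r)f(r)q(r)-\int f'fq'\le\sv(f)\|f\|_w\,Q .
\]
The integral of $Q$ over the remaining variables is $1+P[w|s_j^*|]\le1+T\sqrt{J_{jj}}$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:chain}
Under Assumptions \ref{as:reg} and \ref{as:relu}, if $\cL^*\le1$ and $N\ge\max\{3,A\}$, then $\E Z\le KD\delta^2$.
\end{lemma}
\begin{proof}
We have
\[
Z\le2D\max_{i,j}\max_{s\in\cS'}|(P_N-P)\partial_js_i|+\sup_{f\in\cF_L}|(P_N-P)f^2| .
\]
By Lemma \ref{lem:entropy}, the last term has mean at most $K/\sqrt N\le K\delta^2$.

For the first term, set $\cS_0=\cS'$ and $\gamma_r=2^r\delta$. Let $\cS_r$ be a maximal $\gamma_r$-separated subset of $\cS_{r-1}$, and stop when one element remains. All scales used satisfy $N^{-1/5}\le\gamma_r\le K$. Lemma \ref{lem:entropy} therefore gives
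\[
H_r:=\log(2D^2|\cS_{r-1}|)\le KA\gamma_r^{-2}.
\]
Assign to each $s\in\cS_{r-1}$ a parent $\tilde s\in\cS_r$ within distance $\gamma_r$. The functions $\partial_j(s_i-\tilde s_i)$ are bounded by $K$. Since $\sqrt{J_{jj}}\le K+\sqrt{2\cL^*}$, Lemma \ref{lem:interp} bounds their variances by $K\gamma_r$. By Bernstein's maximal inequality, the expected maximum of $|(P_N-P)\partial_j(s_i-\tilde s_i)|$ at level $r$ is at most $K(\sqrt{\gamma_rH_r/N}+H_r/N)$.

The last remaining network contributes at most $K\sqrt{\log(2D^2)/N}\le K\sqrt{A/N}$. Summing the two geometric series gives
\[
\E\max_{i,j,s}|(P_N-P)\partial_js_i|\le K\Big(\sqrt{\frac{A}{\delta N}}+\frac{A}{\delta^2N}+\sqrt{\frac AN}\Big)=K(\delta^2+\delta^3+\delta^{5/2}).
\]
Since $\delta\le1$, the lemma follows.
\end{proof}

\subsection{Bayesian CRB Bounds}

\begin{theorem}\label{thm:relu}
Let Assumptions \ref{as:reg}--\ref{as:lik} and \ref{as:relu} hold, with $\cS'$ as above. Suppose $\cL^*\le1$ and $N\ge\max\{3,A,D+t\}$, and put
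\[
\cE=4\cL^*+KD^2\Big(\frac{Dn^2\log^2N}{N}\Big)^{2/5}+KD\sqrt{\frac tN}+CC_D^2\sqrt{\frac{D+t}{N}} .
\]
Then \eqref{eq:concl1} holds with probability at least $1-\epsilon$. If $\cE\le1/(2\|V_B\|_\sigma)$, then \eqref{eq:concl2} holds on the same event.
\end{theorem}
\begin{proof}
Each $s\in\cS$ is within $\delta$ of some $\tilde s\in\cS'$, and
$\cL(\tilde s)\le2\cL(s)+P\|s-\tilde s\|^2\le2\cL(s)+DT^2\delta^2$.
Thus $\inf_{\cS'}\cL\le2\cL^*+DT^2\delta^2$. Now apply Lemmas \ref{lem:reduce} and \ref{lem:chain}.
\end{proof}

\section{Minimax Lower Bounds}\label{sec:lower}

It suffices to consider the known likelihood $y|x\sim\mathcal N(x,I)$, for which $J_D=I$. Let $\mathcal P(\cS,\beta)$ be the set of priors that have $\cL^*\le\beta$ and satisfy Assumption \ref{as:reg} with $T^2=4(D+1)$. The standard Gaussian $p_0$ satisfies that assumption, and its Bayesian CRB is $I/2$. We write $\E_0$ for expectation under $p_0$.

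We use the usual reduction to testing \cite[Ch.~2]{tsybakov}. Suppose each prior in a family has a CRB at distance at least $2r$ from $I/2$. Then any estimator errs by at least $r$ with probability at least $(1-\mathrm{TV})/2$ under $p_0$ or under some member of the family. Here $\mathrm{TV}$ is the total variation distance between $p_0^{\otimes N}$ and any mixture of the $N$-sample laws of the family.

\begin{lemma}\label{lem:odd}
Let $\phi$ be smooth and odd, with bounded gradient and $|\phi|\le1/2$. Then $p_\phi=(1+\phi)p_0$ is a density satisfying Assumption \ref{as:reg} with the above $T$. Its score is $-x+\nabla\phi/(1+\phi)$, and
\[
\|V_B(p_\phi)-I/2\|_\sigma\ge\tfrac19\min\{1,\E_0(\partial_1\phi)^2\}.
\]
\end{lemma}
\begin{proof}
Even functions have the same mean under $p_\phi$ and $p_0$, which gives the normalization and the tail bound. The functions $\phi\,xx^\top$ and $x\nabla\phi^\top$ are odd. Hence $J_P=I+\Delta$, where $\Delta=\E_0[\nabla\phi\nabla\phi^\top/(1+\phi)]$. It follows that $\|V_B-I/2\|_\sigma=\|\Delta\|_\sigma/(4+2\|\Delta\|_\sigma)$, and $\|\Delta\|_\sigma\ge\frac23\E_0(\partial_1\phi)^2$.
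\end{proof}

\subsection{Smooth Network Models}

\begin{theorem}\label{thm:lowsmooth}
Suppose the $L^2(p_0)$ closure of $\cS$ contains $x\mapsto-\lambda x$ for all $\lambda\in[1,2]$. Let $\beta\in[0,1]$, $\epsilon\le1/8$, and $N\ge\log(1/\epsilon)$. For every estimator $\tilde V$ there is a prior in $\mathcal P(\cS,\beta)$ under which, with probability greater than $\epsilon$,
\[
\|\tilde V-V_B\|_\sigma\ge c\Big(\beta+\sqrt{\frac{\log(1/\epsilon)}{DN}}\Big).
\]
\end{theorem}
\begin{proof}
It is enough to obtain the two terms separately. Let $r=\sqrt{\log(1/\epsilon)/(DN)}\le1$ and $p_1=\mathcal N(0,I/(1+r))$. Since $p_1/p_0$ is bounded, both $p_0$ and $p_1$ lie in $\mathcal P(\cS,0)$. Their CRBs differ by at least $r/6$, and $\mathrm{KL}(p_0\|p_1)\le Dr^2/4$. The inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, applied to the $N$-sample laws, gives an error probability of at least $\epsilon^{1/4}/4>\epsilon$.

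For the other term we use a high-frequency perturbation, following Donoho \cite{donoho}. Take $\phi=\sqrt\beta\,m^{-1}\sin(mx_1)$ with $m\ge3N$. The map $x\mapsto-x$ has Fisher divergence $\frac12\E_0[\|\nabla\phi\|^2/(1+\phi)]\le\beta$, so $p_\phi\in\mathcal P(\cS,\beta)$. Also $\E_0(\partial_1\phi)^2\ge\beta/2$ and $\mathrm{TV}\le N/m\le1/3$. Lemma \ref{lem:odd} completes the proof.
\end{proof}

The hypothesis holds for linear models with $b\ge2\sqrt D$. It also holds, with the same $b$, for two-layer tanh networks with linear output and unrestricted width, because $\sqrt m\tanh(x_j/\sqrt m)\to x_j$ is a sum of $m$ units with weights $m^{-1/2}$. For these models and fixed $D$, Theorem \ref{thm:smooth} is thus sharp jointly in $N$, $\epsilon$, and $\cL^*$.

\subsection{ReLU Network Models}

\begin{theorem}\label{thm:lowrelu}
For every $D\ge2$ there are $b,c,N_0>0$, depending only on $D$, with the following property. Let $\cS$ consist of all networks with three ReLU layers, a linear output layer, and $\|W_l\|_F\le b$. For all $N\ge N_0$,
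\[
\inf_{\tilde V}\sup_{p\in\mathcal P(\cS,0)}\mathbb P\Big[\|\tilde V-V_B\|_\sigma\ge\frac{c\,N^{-\kappa_D}}{\log N}\Big]\ge\frac13,
\qquad \kappa_D=\frac{2D+14}{5D+19}.
\]
\end{theorem}
\begin{proof}[Proof Sketch]
We perturb $p_0$ by $\alpha\sin(mx_1)\eta(x_2,\dots,x_D)$, where $\eta$ is a normalized sum of $k$ cosines with hidden frequencies. The perturbation cannot be detected reliably when $\alpha^2=k/N$, and it raises the information by about $\alpha^2m^2$. Representing the two factors costs about $m^2$ and $\sqrt k$, and a ReLU layer multiplies them at the sum of these costs. The score therefore costs about $\alpha m(m^2+\sqrt k)$. Taking $k\approx m^4$ and $m\approx N^{1/10}$ keeps this bounded and gives a gap near $N^{-2/5}$. The full proof is in Appendix \ref{app:lower}.
\end{proof}

Since $\kappa_D<1/2$ for $D\ge10$, the parametric rate is impossible in those dimensions. Since $\kappa_D\to2/5$, the exponent in Theorem \ref{thm:relu} cannot be increased, even if its constants are allowed to depend arbitrarily on $D$.

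\section{Conclusions and Future Directions}\label{sec:conc}

Adding the Jacobian of the learned score to the information estimate improves the guarantee for smooth networks from $N^{-1/4}$ to the optimal $N^{-1/2}$, with no change in training. For Frobenius-bounded ReLU networks, the best exponent valid in all dimensions is $2/5$.

Three questions remain. First, in a fixed dimension our results place the ReLU exponent between $2/5$ and $\min\{1/2,\kappa_D\}$ without determining it. Second, we have not optimized the polynomial factors in $D$ or the constant $K$, which grows exponentially with depth. Third, our guarantees are statistical. Like those of \cite{source}, they assume successful optimization, and the ReLU search set can be exponentially large. We do not know whether a practical training method attains the rate of Theorem \ref{thm:relu}.

\appendices

\section{Proofs for Section \ref{sec:smooth}}\label{app:smooth}

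Fix the sample, and write $w_i=w(z_i)$ and $\bar w=(P_Nw^6)^{1/2}$. For independent standard Gaussians $g_i$, let
\[
G(\mathcal G)=\E_g\sup_{f\in\mathcal G}N^{-1/2}\sum_ig_if(z_i).
\]
We use four standard facts \cite[Chs.~6--8]{vershynin}.
\begin{enumerate}
\item[(F1)] (Sudakov--Fernique.) If $|\phi_\theta-\phi_{\tilde\theta}|\le\sum_{r=1}^3|\psi_{r,\theta}-\psi_{r,\tilde\theta}|$ pointwise for all $\theta,\tilde\theta$, then $G(\{\phi_\theta\})\le\sqrt3\sum_rG(\{\psi_{r,\theta}\})$.
\item[(F2)] If $0\in\mathcal G$, the absolutely convex hull of $\mathcal G$ has complexity at most $2G(\mathcal G)$.
\item[(F3)] (Symmetrization.) If $0\in\mathcal G$, then $\E\sup_{\mathcal G}|(P_N-P)f|\le CN^{-1/2}\,\E G(\mathcal G)$.
\item[(F4)] (Talagrand's comparison theorem.) Let $\mathcal A$ be a subset of Euclidean space containing $0$. If a process satisfies $X_0=0$ and $\|X_a-X_{\tilde a}\|_{\psi_2}\le\|a-\tilde a\|$ on $\mathcal A$, then $\E\sup_{\mathcal A}|X_a|\le C\,\E\sup_{\mathcal A}\langle g,a\rangle$.
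\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Put $U_l=G(w\cF_l)$ and $\dot U_l=G(\dot\cF_l)$. Cauchy--Schwarz gives $U_0\le(P_Nw^4)^{1/2}\le\bar w$ and $\dot U_0\le1$. We show that
\begin{equation}\label{eq:rec}
U_l+\dot U_l\le K\big(U_{l-1}+\dot U_{l-1}+\bar w\sqrt{1+\Gamma}\big).
\end{equation}

\emph{Case (a).} By \eqref{eq:hull}, the classes $w\cF_l$ and $\dot\cF_l$ lie in $b$ times the absolutely convex hulls of $\{w\sigma^{[a]}(f)\}$ and $\{\sigma'(af)\dot f\}$. Here $a\in(0,b]$, $f\in\cF_{l-1}$, and $\dot f\in\dot\cF_{l-1}$. Since $\sigma^{[a]}(r)=\int_0^r\sigma'(av)\,dv$, we have $|\sigma^{[a_1]}(r)-\sigma^{[a_2]}(r)|\le\tau r^2|a_1-a_2|/2$. Using the envelopes and $w\ge1$, we obtain
\begin{align}
|w\sigma^{[a_1]}(f_1)-w\sigma^{[a_2]}(f_2)|&\le K\big(w|f_1-f_2|+w^3|a_1-a_2|\big),\label{eq:lip1}\\
|\sigma'(a_1f_1)\dot f_1-\sigma'(a_2f_2)\dot f_2|&\le K\big(|\dot f_1-\dot f_2|+w|f_1-f_2|+w^3|a_1-a_2|\big).\label{eq:lip2}
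\end{align}
The class $\{aw^3:0<a\le b\}$ has complexity at most $b\bar w$. Thus (F1) and (F2) give \eqref{eq:rec}.

\emph{Case (b).} Write $\nu=W_lh_{l-1}$. Let $\mathcal A\subset\R^{2Nd_l}$ be the set of arrays
\[
a=N^{-1/2}\big(w_i\nu(z_i),\ \partial_u\nu(z_i)\big)_{i\le N},
\]
over all admissible weights and $\|u\|\le1$. Each coordinate of $\nu$ is a row norm times an element of $\cF_{l-1}$, and the row norms sum to at most $b$. The first half of the array therefore contributes at most $b\,\E\max_{j\le d_l}Y_j$ to $\E\sup_{\mathcal A}\langle g,a\rangle$, where
\[
Y_j=\sup_{f\in\cF_{l-1}}N^{-1/2}\sum_ig_{ij}w_if(z_i)\ge0.
\]
Each $Y_j$ has mean $U_{l-1}$ and is $K\bar w$-Lipschitz in $g$. Gaussian concentration gives $\E\max_jY_j\le U_{l-1}+K\bar w\sqrt\Gamma$. The second half is treated in the same way, so
\[
\E\sup_{\mathcal A}\langle g,a\rangle\le b(U_{l-1}+\dot U_{l-1})+K\bar w\sqrt\Gamma .
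\]
Now $h_l=\sigma_l(\nu)$ and $\partial_uh_l=\nabla\sigma_l(\nu)\partial_u\nu$, with $\|\partial_u\nu\|\le K$. Hence the array $N^{-1/2}(w_ih_l(z_i),\partial_uh_l(z_i))_i$ is a $K$-Lipschitz function of $a\in\mathcal A$ that vanishes at $0$. Define
\[
X_a=\Big\|N^{-1/2}\sum_ig_i\big(w_ih_l(z_i),\ \partial_uh_l(z_i)\big)\Big\|.
\]
The norm of a centered Gaussian vector has $\psi_2$-norm at most $C$ times its root mean square. With the triangle inequality, this gives $\|X_a-X_{\tilde a}\|_{\psi_2}\le K\|a-\tilde a\|$. Both $U_l$ and $\dot U_l$ are at most $\E\sup_aX_a$, so (F4) gives \eqref{eq:rec}.

In both cases, iteration yields $U_L+\dot U_L\le K\bar w\sqrt{1+\Gamma}$. On $\cF_L$ we have $|f_1^2-f_2^2|\le Kw|f_1-f_2|$, so (F1) gives $G(\{f^2:f\in\cF_L\})\le KU_L$. Finally $\E\bar w\le CT^3$. The lemma follows from \eqref{eq:split} and (F3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
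Among classes with square-integrable envelopes, the Donsker property is preserved by absolutely convex hulls and by Lipschitz functions of finitely many classes \cite[Thms.~2.10.3 and 2.10.6]{vdvw}. The finite-dimensional classes $w\cF_0$, $\dot\cF_0$, $\{aw^3\}$, and $\{w\}$ are Donsker. By \eqref{eq:hull}, \eqref{eq:lip1}, \eqref{eq:lip2}, and induction, so are $w\cF_L$, $\dot\cF_L$, and $\{f^2:f\in\cF_L\}$. By polarization, the entries of $M_s$, $s\in\cS$, form a Donsker class.

The networks in $\cS$ are uniformly bounded at the origin, and their Jacobians are uniformly bounded and uniformly Lipschitz. Take any sequence in $\cS$ along which $\cL\to0$. By Arzel\`a--Ascoli, a subsequence converges locally uniformly, together with its Jacobians, to a Lipschitz $C^1$ map that equals $s^*$ almost surely. Any two such limits have almost surely equal Jacobians in $x$, because a $C^1$ function has zero gradient almost everywhere on its zero set. Thus $M_{s^*}$ is well defined. By dominated convergence, $\cL(s)\to0$ in $\cS$ implies $M_s\to M_{s^*}$ in $L^2(P)$.

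We have $\cL(s_0)\le1/N$, and $\cL(\hat s)\to0$ in probability by \eqref{eq:basic} and Lemma \ref{lem:smooth}. Asymptotic equicontinuity now gives
\[
(P_N-P)(M_s-M_{s^*})=o_P(N^{-1/2})\qquad\text{for }s=\hat s\text{ and }s=s_0 .
\]
By \eqref{eq:basic}, $\cL(\hat s)=o_P(N^{-1/2})$. Lemma \ref{lem:bias} then gives $PM_{\hat s}=J+o_P(N^{-1/2})$ and $PM_{s^*}=J$. This proves the expansion, and the central limit theorem gives the limit law.
\end{proof}

\section{Proofs for Section \ref{sec:relu}}\label{app:relu}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Here $\sigma^{[a]}=\sigma$, so \eqref{eq:hull}, (F1), and (F2) give $U_l\le KU_{l-1}$. Hence $U_L\le K(P_Nw^4)^{1/2}$. The first claim follows as at the end of the proof of Lemma \ref{lem:smooth}.

For the second claim we pass through the fat-shattering dimension, as in \cite{srebro}. Regard $f\in\cF_L$ as a function of $\bar z\in\R^{n+1}$. It is positively homogeneous and $K$-Lipschitz, so distances in $\|\cdot\|_w$ are bounded by uniform distances on the unit sphere. The recursion above gives $G(\cF_L)\le K$ for any finite set of points on that sphere.

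Suppose $m$ points $\zeta_i$ of the sphere are $\gamma$-shattered. This means that there are levels $r_i$ such that, for every sign vector $\xi$, some $f\in\cF_L$ has $\xi_i(f(\zeta_i)-r_i)\ge\gamma$ for all $i$. Taking $\xi_i=\operatorname{sign}g_i$ gives $G(\cF_L)\ge\gamma\sqrt{2m/\pi}$. Hence $m\le K\gamma^{-2}$.

We now use the following bound of Alon et al.\ \cite{alon}. If a class of $[0,1]$-valued functions on $m$ points has no $\gamma/4$-shattered set of more than $q\ge1$ points, where $0<\gamma<1$, then it has a uniform $\gamma$-cover of log-cardinality at most $Cq\log^2(2m/\gamma)$.

Choose a net of the sphere with $m\le(K/\gamma)^{n+1}$ points, fine enough that each $f\in\cF_L$ changes by at most $\gamma/4$ between any point and the nearest net point. After rescaling the range, the quoted bound covers $\cF_L$ on the net at radius $\gamma/4$, with log-cardinality at most $Kn^2\gamma^{-2}\log^2(2/\gamma)$. This partitions $\cF_L$ into cells of $\|\cdot\|_w$-diameter at most $\gamma$. Two elements of a $\gamma$-separated subset of $\cS$ cannot lie in the same cell in all $D$ coordinates, which proves the claim.
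\end{proof}

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

The proof uses three known tools: sparse mixtures, as in lower bounds for quadratic functionals \cite{cailow}; orthogonal sinusoids, as in \cite{klusowski}; and Barron's Fourier representation \cite{barron}. In this appendix all constants may depend on $D$, and $N$ is large.

\begin{proof}[Proof of Theorem \ref{thm:lowrelu}]
\emph{Step 1: the priors.} Put $d=D-1$ and
\[
\Omega=\big\lfloor(N/\log N)^{4/(5d+24)}\big\rfloor,\quad
k=\lfloor\Omega^{d/2}\rfloor,\quad
m=\lceil\Omega^{1+d/8}\rceil,\quad
\alpha=\sqrt{k/N},\quad
\Lambda=C_0\sqrt{\log N}.
\]
These choices give
\begin{equation}\label{eq:par}
\Omega\le m,\qquad \sqrt k\,\Omega^2\le m^2,\qquad \alpha m^3\Lambda\le C,\qquad \alpha^2m^2\ge cN^{-\kappa_D}/\log N .
\end{equation}
Moreover $\alpha\Lambda$, $\alpha m$, and $\Lambda/m$ tend to zero.

Choose $k$ disjoint groups of $k$ vectors in $\{0\}\times\{1,\dots,\Omega\}^d$. Independently, draw $\omega_r$ uniformly from group $r$ and draw uniform signs $\xi_r$. Set
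\[
\eta(x)=k^{-1/2}\sum_{r=1}^k\xi_r\cos\langle\omega_r,x\rangle .
\]
This function is even and does not depend on $x_1$. Let $\mathcal H$ be the event that $|\eta|\le\Lambda$ and $|\partial_j\eta|\le\Omega\Lambda$ everywhere, for all $j$. At a fixed point, Hoeffding's inequality bounds the tails of $\eta$ and $\partial_j\eta/\Omega$ at level $\lambda$ by $2e^{-\lambda^2/2}$. These functions are periodic, with Lipschitz constants polynomial in $N$. A union bound over a grid of polynomial size gives $\mathbb P[\mathcal H]\ge0.9$ if $C_0$ is large enough.

Let $\chi$ be smooth, even, compactly supported, and positive on $[-\pi,\pi]^D$. Define
\[
\zeta(x)=\chi(x)\Big((2\pi)^D\sum_{j\in\mathbb Z^D}(\chi^2p_0)(x+2\pi j)\Big)^{-1/2}.
\]
Then $\zeta$ is smooth, even, and supported in $(-R,R)^D$ for some fixed $R>1$. If $f$ is $2\pi$-periodic in each variable, then $\E_0[\zeta^2f]$ is the average of $f$ over $[-\pi,\pi]^D$. Our alternatives are the priors $p_\phi$ with
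\[
\phi(x)=\alpha\,\zeta(x)\sin(mx_1)\,\eta(x),
\]
where $\eta$ is drawn conditionally on $\mathcal H$. Each such $\phi$ is odd, and $|\phi|\le C\alpha\Lambda\le1/2$.

\emph{Step 2: separation.} We have
\[
\partial_1\phi=\alpha m\zeta\cos(mx_1)\eta+\alpha(\partial_1\zeta)\sin(mx_1)\eta .
\]
By orthogonality, the first term has $L^2(p_0)$ norm $\alpha m/2$. The second has norm at most $C\alpha\Lambda=o(\alpha m)$. Lemma \ref{lem:odd} and \eqref{eq:par} give
\[
\|V_B(p_\phi)-I/2\|_\sigma\ge cN^{-\kappa_D}/\log N .
\]

\emph{Step 3: indistinguishability.} For two draws $\phi,\phi'$, orthogonality gives
\[
N\E_0[\phi\phi']=\frac{N\alpha^2}{4k}\sum_r\xi_r\xi'_r\mathbf 1\{\omega_r=\omega_r'\}
=\frac14\sum_r\xi_r\xi'_r\mathbf 1\{\omega_r=\omega_r'\}.
\]
Let $Y$ be the likelihood ratio of the mixture of the laws $p_\phi^{\otimes N}$ with respect to $p_0^{\otimes N}$. Then $\E_0Y^2$ is the mean of $(1+\E_0[\phi\phi'])^N$ over two independent conditioned draws. We bound this power by $\exp(N\E_0[\phi\phi'])$ and remove the conditioning, which gives
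\[
\E_0Y^2\le0.9^{-2}\Big(1+\frac{\cosh(1/4)-1}{k}\Big)^k\le\frac{1.04}{0.81}<1.3 .
\]
Hence $\mathrm{TV}\le\frac12\sqrt{0.3}<1/3$. It remains to show that $p_0$ and every $p_\phi$ have $\cL^*=0$, for a bound $b$ that does not depend on $N$.

\emph{Step 4: ReLU blocks.} A \emph{block} is a finite sum $u\mapsto\sum_jv_j\langle a_j,(u,1)\rangle_+$, and its \emph{cost} is $\sum_j\|v_j\|\|a_j\|$. After rescaling each unit, both weight matrices of a block have squared Frobenius norm equal to its cost. The identity map and the constant $1$ are blocks of cost at most $C$, so they can be carried alongside any block. By merging adjacent linear maps, we see that if $B_1,B_2,B_3$ are blocks of cost at most $C$, then
\begin{equation}\label{eq:net}
x\mapsto-x+B_3(B_2(B_1(x)))
\end{equation}
belongs to $\cS$ for some $b=b(D)$. Taking $B_3=0$ handles $p_0$.

Say that a function has cost at most $B$ on a cube if it is a uniform limit there of blocks of cost at most $B$. For $|r|\le r_0$, Taylor's formula reads
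\[
g(r)=g(-r_0)+g'(-r_0)(r+r_0)_++\int_{-r_0}^{r_0}g''(v)(r-v)_+\,dv .
\]
Applied in the direction of $\omega$, it shows that $u\mapsto\cos(\langle\omega,u\rangle+\vartheta)$ has cost at most $C(1+\|\omega\|^2)$ on a fixed cube. By a smooth cutoff and Fourier inversion, the cost of a smooth function on a fixed cube is therefore bounded in terms of finitely many of its derivatives on a larger cube.

\emph{Step 5: representing the score.} Define
\[
F(x)=\Big(x,\ \sin(mx_1),\ \cos(mx_1),\ \frac{\eta(x)}{\Lambda},\ \frac{\nabla\eta(x)}{\Omega\Lambda}\Big).
\]
On $\mathcal H$, this maps $[-R,R]^D$ into $[-R,R]^{2D+3}$. By Step 4 and \eqref{eq:par}, its cost on $[-R,R]^D$ is at most $C(m^2+\sqrt k\,\Omega^2)\le Cm^2$. With $e_1$ the first basis vector, let
\[
\Psi(x,u_1,u_2,u_3,v)=\frac{\zeta(x)u_2u_3\,e_1+m^{-1}u_1u_3\nabla\zeta(x)+(\Omega/m)\zeta(x)u_1v}{1+\alpha\Lambda\zeta(x)u_1u_3}.
\]
The product rule gives
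\[
\frac{\nabla\phi}{1+\phi}=\alpha m\Lambda\,\Psi\circ F .
\]
Since $\Omega\le m$ and $\alpha\Lambda\to0$, each derivative of $\Psi$ is bounded on $[-3R,3R]^{2D+3}$ uniformly in large $N$. Hence $\Psi$ has cost at most $C$ on $[-2R,2R]^{2D+3}$.

Let $B_1$ clip each coordinate to $[-R,R]$, using $r\mapsto(r+R)_+-(r-R)_+-R$. This is a block of cost at most $C$. Let $B_2=m^{-2}F$, which has cost at most $C$ on $[-R,R]^D$. Let $B_3(u)=\alpha m\Lambda\,\Psi(m^2u)$. Scaling the input by $m^2$ multiplies cost by at most $m^2$, so $B_3$ has cost at most $C\alpha m^3\Lambda\le C$ on $m^{-2}[-2R,2R]^{2D+3}$.

The function $\nabla\phi/(1+\phi)$ vanishes outside $(-R,R)^D$, so clipping its argument does not change it. Thus \eqref{eq:net} is exactly the score of $p_\phi$. The range of $B_2\circ B_1$ lies in the interior of the cube on which $B_3$ is approximated. Replacing $B_2$ and $B_3$ by approximating blocks therefore gives networks in $\cS$ that converge to this score uniformly on $\R^D$. Hence $p_\phi\in\mathcal P(\cS,0)$, and the theorem follows from Steps 2 and 3.
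\end{proof}

\end{document}
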